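\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{specialcase}{Special Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Rate-Optimal Randomization Tests for Monotone Effects\\ in Bipartite Bernoulli Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

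\begin{document}
\maketitle

\begin{abstract}
In a bipartite experiment, treatments are randomized over one set of units, outcomes are recorded on another, and a known graph says which treatments can reach which outcomes. We determine how small a departure from Fisher's null hypothesis such an experiment can detect. We consider Bernoulli designs with probabilities bounded away from zero and one, and bounded outcomes that are monotone in the treatments. No exposure mapping is assumed. The size of an effect is the mean absolute change in outcomes when the assignment is redrawn. If every unit's mean outcome has bounded slope in the treatment probability, then on \emph{every} graph the smallest detectable effect equals, up to constants, the value of a semidefinite program. The dual solution gives an exact randomization test that attains this value. The slope condition can be dropped if a common random shift is added to the probabilities and the effect is measured at their realized values. It can also be dropped on nearly regular graphs with bounded pairwise overlaps. There the answer is of order $\min\{1,\sqrt{(d_o+d_I)/M}\}$, for $M$ outcome units and maximum degrees $d_o$ and $d_I$. Finally, we give graphs on which effects of any order above $M^{-1/4}$ are detectable, while the outcome-level and intervention-level statistics of \citet{psim} have trivial power against effects that vanish arbitrarily slowly.
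\end{abstract}

\section{Introduction}

The first question asked of an experiment is often whether the treatment did anything. Under interference, this question can be put to an exact test even when average effects are hard to estimate, because the hypothesis of no effect determines all potential outcomes \citep{rosenbaum}. Any statistic gives a valid test. The difficulty lies in obtaining power.

This paper studies power under \emph{bipartite} interference, where the units that are treated differ from the units whose outcomes are measured \citep{zigler}. We consider settings in which the direction of the effects is known but their form is not:
\begin{itemize}[leftmargin=0pt]
\item[]\textbf{Emission controls:} A filter on a power plant should not worsen air quality downwind. Which plants matter for a given town, and how their contributions combine, may be unknown.
\item[]\textbf{Marketplaces:} A discount on a listing should not make a customer less likely to book something. One customer may respond to a single listing, and another only to several together.
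\end{itemize}

\citet{psim} introduce randomization tests for bipartite experiments. They propose two statistics computed over outcome units and one computed over intervention units. They observe that the ranking of these statistics depends on the graph, and leave the choice open. The choice matters in their study of high-speed rail: in the main analysis the intervention-level statistic rejects at the 5\% level and the outcome-level statistics do not. This raises two questions. How small an effect can be detected on a given graph? Which statistic detects it?

We answer both, up to constants, for Bernoulli designs with probabilities bounded away from zero and one and for bounded monotone outcomes. We attach to every bipartite graph a number $\vartheta$, the value of a semidefinite program. The dual solution defines a randomization test. Under a bound on the slope of each unit's dose-response curve, this test detects every effect larger than a constant multiple of $\vartheta$, whatever interactions are present (Theorem~\ref{thm:power}). No valid test detects all effects that exceed a sufficiently small multiple of $\vartheta$, and complete randomization does not change this (Theorem~\ref{thm:lower}). The outcomes in the lower bound are additive apart from truncation to $[0,1]$. Knowing that they had this simple form would therefore gain only a constant factor. The slope bound holds automatically when one uniform random shift is added to all the treatment probabilities (Theorem~\ref{thm:boundary}).

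We then evaluate $\vartheta$. Let $M$ be the number of outcome units, and let $d_o$ and $d_I$ be the largest degrees of an outcome unit and of an intervention unit. On every nearly regular graph with bounded pairwise overlaps, the smallest detectable effect is of order $\min\{1,\sqrt{(d_o+d_I)/M}\}$. This needs no slope bound, no random shift, and no assumption on the spectrum or community structure of the graph (Corollary~\ref{cor:sparse}). In general the optimal statistic must use the treatments of units that are \emph{not} connected to a given outcome unit. The three statistics of \citet{psim} can miss the optimal rate by a power of $M$ (Proposition~\ref{prop:three}).

\subsection{Related work on testing and optimality under interference}

Randomization tests under interference are developed by \citet{rosenbaum}, \citet{athey}, \citet{basse} and \citet{puelz}, with an emphasis on validity. \citet{choi} uses monotonicity to obtain confidence bounds without a model of interference. \citet{gao} prove impossibility results for specification tests of exposure mappings, and give a consistent test against a restricted alternative. We use the minimax formulation of testing of \citet{ingster}. We know of no earlier matching upper and lower bounds for detecting departures from Fisher's null on a general interference graph.

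For estimation, \citet{kandiros} and \citet{karwa} develop design-based minimax theories, in which difficulty is governed by the sets of potential outcomes that can be observed together. In bipartite Bernoulli experiments, the consistency results of \citet{lushi} and \citet{psim} for the all-or-none effect assume $d_o=O(1)$ and $d_o=o(\log M)$, respectively. \citet{harshaw} allow larger degrees under a linear response to a known exposure. Our test uses no exposure probabilities and no exposure model.

The closest statistics to ours were proposed for estimating indirect effects. Taking our weight matrix to be the adjacency matrix gives the statistic of \citet{hu}. \citet{liwager} reduce its variance by balancing principal components, under anonymous interference on a low-rank graphon. \citet{luli} adjust for eigenvectors under an additive model. The idea of cancelling baseline variation along the leading directions of the graph is theirs. We instead optimize over all weights on non-edges, on an arbitrary fixed graph, and prove that no other test has a better rate. \citet{loomba} also study potential outcomes as functions on the Boolean cube, for off-policy estimation.

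Several tools come from other fields. The parameter $\vartheta$ is a bipartite relative of the theta functions of \citet{lovasz} and \citet{schrijver}. The power bound uses a weak form of the isoperimetric inequality of \citet{talagrand}, proved by the induction of \citet{bobkov}, and the second moment formula for discrete Skorokhod integrals \citep{privault}. The lower bound hides a linear signal in correlated Gaussian noise, as is done in differential privacy \citep{nikolov}. Our evaluation of $\vartheta$ adapts the truncation argument of \citet{haagerup}. Related fourth moment bounds for matrices with a prescribed support appear in \citet{harcharras}.

\section{Setup}

\subsection{The graph and the potential outcomes}

We follow the notation of \citet{psim}. There are $N$ intervention units, indexed by $n$, and $M$ outcome units, indexed by $m$. The graph is a binary $N\times M$ matrix $A$, and $(n,m)$ is an \emph{edge} if $A_{nm}=1$. The intervention set $\caln_m=\{n:A_{nm}=1\}$ is assumed nonempty. We write
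\[
d_o=\max_m\sum_nA_{nm},\qquad d_I=\max_n\sum_mA_{nm}.
\]
Interference on an ordinary network is the case $N=M$, with $\caln_m$ consisting of $m$ and its neighbors.

\begin{assumption}[{\sc Bounded monotone outcomes}]\label{ass:main}
For each $m$, the potential outcome function $Y_m:\{0,1\}^N\to[0,1]$ depends only on the coordinates in $\caln_m$ and is nondecreasing in each of them.
\end{assumption}

A collection $(Y_1,\dots,Y_M)$ satisfying Assumption~\ref{ass:main} is called a \emph{table}. The table is fixed and the assignment $\bm W$ is random. We observe $\bm W$ and $\bm Y=(Y_m(\bm W))_m$. Fisher's null hypothesis states that every $Y_m$ is constant. A test has level $\alpha$ if it rejects with probability at most $\alpha$ for every null table. Tests may use the graph, the random variables drawn by the design, and further randomization.

\subsection{Designs}

Fix $\eps\in(0,1/2]$ throughout.

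\begin{definition}{\sc (Bernoulli and shifted Bernoulli designs)}
In a \emph{Bernoulli design}, the $W_n$ are independent with fixed means $\bm p\in[\eps,1-\eps]^N$. In a \emph{shifted Bernoulli design} of half-width $h>0$, we fix $\bm p^0\in[\eps+h,1-\eps-h]^N$, draw $U$ uniformly from $[-h,h]$, and run the Bernoulli design with $\bm p=\bm p^0+U\bm 1$. The value of $\bm p$ is recorded.
\end{definition}

\subsection{The size of an effect}

For a function $f$ on $\{0,1\}^N$, let $D_nf(\bm w)$ be its value with $w_n$ set to one minus its value with $w_n$ set to zero. The marginal effect on unit $m$ at assignment $\bm w$ is
\[
s_m(\bm w)=\sum_n D_nY_m(\bm w)\ \ge 0 .
\]
Averaging the terms with $W_n=0$ over $n$ and $m$ gives the ``$+1$'' effect of \citet{psim}.

\begin{definition}{\sc (Effect sizes)}
For a distribution $\pi$ of assignments, and independent draws $\bm W,\bm W'$ from $\pi$, let
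\[
\Delta(\pi)=\frac1M\sum_m\E\,|Y_m(\bm W)-Y_m(\bm W')|,\qquad
\Psi(\pi)=\frac1M\sum_m\E\min\{1,s_m(\bm W)\}.
\]
We write $\Delta$ and $\Psi$ when $\pi$ is the design. Under a shifted design they are evaluated at the Bernoulli distribution with the realized $\bm p$.
\end{definition}

Our main measure is $\Delta$. Under a Bernoulli design it vanishes exactly when Fisher's null holds. For binary outcomes it is the expected fraction of units whose outcome would change if the assignment were redrawn. It gives little weight to effects confined to assignments that the design rarely produces. The measure $\Psi$ is better suited to effects spread over many small contributions. For additive outcomes, $\Psi$ equals the all-or-none effect.

\begin{definition}{\sc (Slope)}
The slope of a table under a design is $\max_m\E\, s_m(\bm W)$.
\end{definition}

The mean of $Y_m$ under Bernoulli assignment is multilinear in $\bm p$, and its partial derivatives are the means of the $D_nY_m$. So $\E[s_m(\bm W)\mid\bm p]$ is the derivative of unit $m$'s mean outcome when all probabilities rise together. Integrating over $U$ shows that
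\begin{equation}\label{eq:shift}
\text{under a shifted design, every table has slope at most } 1/(2h).
\end{equation}
Under a Bernoulli design, the slope is at most $1$ for additive outcomes. It is at most $L$ for an $L$-Lipschitz function of a weighted fraction of treated units, whatever the weights. It is at most $1/\eps$ under diminishing returns, since then $\sum_nw_nD_nY_m(\bm w)\le1$. A majority rule at $\bm p=\frac12\bm 1$, in contrast, has slope of order $|\caln_m|^{1/2}$.

\begin{definition}{\sc (Detection boundary)}
Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$, and let $L\in[1,\infty]$. For a given graph and design, $\Delta^*_L$ is the infimum of those $\delta>0$ for which some level $\alpha$ test satisfies
\[
\PP(\text{the test does not reject, and }\Delta\ge\delta)\le\gamma
\]
for every table of slope at most $L$.
\end{definition}

When $\Delta$ is not random, this asks for power $1-\gamma$ against all such tables with $\Delta\ge\delta$. The case $L=\infty$ imposes nothing beyond Assumption~\ref{ass:main}.

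\begin{remark}[Monotonicity cannot simply be dropped]
Let each outcome equal the treatment of one connected unit, or its complement, according to an independent fair coin. The observed outcomes are then independent of $\bm W$, although $\Delta\ge\eps$. On any graph, every level $\alpha$ test therefore has power at most $\alpha$ against one of these alternatives.
\end{remark}

\section{The detection boundary on a general graph}

\subsection{A graph parameter}

Let $\mathcal K$ be the set of $N\times M$ matrices of the form $\beta_{nm}=\langle v_n,u_m\rangle$, for vectors in a Euclidean space with $\|u_m\|\le1$ for all $m$ and $\sum_n\|v_n\|^2\le1$.

\begin{definition}{\sc (The parameter $\vartheta$)}
\begin{equation}\label{eq:primal}
\vartheta=\max\Big\{\frac1M\sum_{n,m}\beta_{nm}:\ \beta\in\mathcal K,\ \ \beta\ge0,\ \ \beta_{nm}=0\text{ if }A_{nm}=0,\ \ \sum_n\beta_{nm}\le1\text{ for all }m\Big\}.
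\end{equation}
\end{definition}

This is a semidefinite program in the Gram matrix of the vectors. One can think of $\beta_{nm}$ as the effect of $n$ on $m$. Membership in $\mathcal K$ says that these effects can be imitated by correlated variation in baseline outcomes.

For an $N\times M$ matrix $B$, define
\begin{equation}\label{eq:norm}
\|B\|_\star=\max_{\beta\in\mathcal K}\frac1M\sum_{n,m}B_{nm}\beta_{nm}
=\max_{\|u_m\|\le1}\Big(\sum_n\Big\|\frac1M\sum_mB_{nm}u_m\Big\|^2\Big)^{1/2}
\le\frac{\|B\|_{\op}}{\sqrt M}.
\end{equation}
A pair $(B,\bm z)$ with $\bm z\in[0,1]^M$ is \emph{admissible} if $B_{nm}\ge1-z_m$ on every edge. The entries of $B$ on non-edges are unrestricted. The \emph{cost} of the pair is $\|B\|_\star+M^{-1}\sum_mz_m$. The vector $\bm z$ allows us to give up on a few outcome units at a price.

\begin{proposition}\label{prop:dual}
The smallest cost of an admissible pair is $\vartheta$. Moreover,
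\[
\vartheta\ \ge\ \vartheta_0:=\max_q\frac1M\sum_m\sqrt{q(\caln_m)},
\]
where $q$ ranges over probability distributions on the intervention units.
\end{proposition}

\begin{specialcase}[One intervention unit per outcome unit]
If each $\caln_m$ is a singleton and unit $n$ is connected to $M_n$ outcome units, then $\vartheta_0=\|A\|_\star=\vartheta=(\sum_nM_n^2)^{1/2}/M$. Without interference this is $N^{-1/2}$.
\end{specialcase}

\begin{specialcase}[Complete clusters]\label{case:cluster}
Take $R$ disjoint complete bipartite graphs, each with $d_o$ intervention units and $d_I$ outcome units. Then
\[
\vartheta=\min\{1,\sqrt{d_o/R}\}=\min\{1,\sqrt{d_od_I/M}\}.
\]
For the upper bound, use $(A,\bm 0)$ or $(0,\bm 1)$. For the lower bound, use orthonormal vectors $e_r$, with $u_m=e_r$ and $v_n=\min\{N^{-1/2},d_o^{-1}\}e_r$ in cluster $r$. The case $R=1$ describes an analyst who knows nothing about the graph, and gives $\vartheta=1$.
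\end{specialcase}

\subsection{The test and its power}

Given an admissible pair, define
\begin{equation}\label{eq:stat}
T_B(\bm w,\bm y)=\frac1M\sum_{n,m}B_{nm}\,y_m\,\frac{w_n-p_n}{p_n(1-p_n)}.
\end{equation}
The \emph{$B$-test} is the one-sided randomization test based on $T_B$. Its $p$-value is the probability that $T_B(\bm W',\bm Y)\ge T_B(\bm W,\bm Y)$, where $\bm W'$ is a fresh Bernoulli assignment with means $\bm p$. It rejects when this value is at most $\alpha$. It has level $\alpha$ whether or not the graph is correct.

\begin{theorem}[Power]\label{thm:power}
Consider any graph, a Bernoulli or shifted Bernoulli design, and an admissible pair of cost $b$. For every table of slope at most $L$,
\[
\PP\left(\text{the $B$-test does not reject, and }\ \max(\Delta,\Psi)\ge\frac b\eps\Big\{\sqrt{2\log(1/\alpha)}+3\sqrt{(1+L)/\gamma}\Big\}\right)\le\gamma .
\]
\end{theorem}

The proof splits the statistic into the signal $M^{-1}\sum_{n,m}B_{nm}D_nY_m(\bm W)$ and a mean-zero remainder. Weights on non-edges do not enter the signal, so they are free to cancel baseline variation. Monotonicity is used twice. It gives $(D_nY_m)^2\le D_nY_m$, so the slope controls the remainder for interactions of every order. It also makes each term of the signal nonnegative. An isoperimetric inequality then shows that the signal is large with high probability whenever $\Delta$ is large.

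\begin{remark}[Computation]
By semidefinite duality, $\|B\|_\star\le t$ if and only if there is $\bm a\in\mathbb R^M$ with $\sum_ma_m\le t$ and
\[
\begin{pmatrix}tI_N&B/M\\ B^\top/M&\mathrm{diag}(\bm a)\end{pmatrix}\succeq0 .
\]
A pair of cost at most $2\vartheta$ can thus be found in polynomial time from the graph alone. Theorem~\ref{thm:power} also holds for the conservative test that rejects when $T_B\ge\eps^{-1}b\sqrt{2\log(1/\alpha)}$, which requires no resampling.
\end{remark}

\subsection{No test has a better rate}

\begin{theorem}[Impossibility]\label{thm:lower}
For each $\zeta\in(0,1)$ there is $c>0$, depending only on $\zeta$ and $\eps$, with the following property. Consider any graph, any design, and any level $\alpha$ test.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mathrm{Cov}(\bm W)\preceq I+\bm 1\bm 1^\top$, there is a table against which the test has power at most $\alpha+\zeta$, such that $s_m\le1$ for all $m$ and
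\[
\min\{\Delta(\pi),\Psi(\pi)\}\ge c\,\vartheta
\]
for every distribution $\pi$ with marginal probabilities in $[\eps,1-\eps]$.
\item Without the covariance condition, the same holds with $\vartheta_0$ in place of $\vartheta$.
\end{enumerate}
\end{theorem}

The covariance condition holds for Bernoulli and shifted Bernoulli designs. It also holds for completely randomized designs, with or without strata, since these have $\mathrm{Cov}(\bm W)\preceq I/2$. Combining the two theorems gives our main result.

\begin{theorem}[Detection boundary]\label{thm:boundary}
There are constants $c,C>0$, depending only on $\alpha$, $\gamma$ and $\eps$, such that the following hold on every bipartite graph.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under a Bernoulli design, $c\,\vartheta\le\Delta^*_L\le C\sqrt L\,\vartheta$ for $1\le L<\infty$.
\item Under a shifted Bernoulli design of half-width $h$, $c\,\vartheta\le\Delta^*_\infty\le Ch^{-1/2}\vartheta$.
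\end{enumerate}
The upper bounds are attained by the $B$-test of a pair of minimum cost, which does not depend on $L$ or $h$.
\end{theorem}

\section{The boundary in terms of degrees and overlaps}

Let $\lambda_o\ge1$ bound the number of intervention units shared by two distinct outcome units. Let $\lambda_I\ge1$ bound the number of outcome units shared by two distinct intervention units. Call the graph \emph{$\nu$-nearly regular} if, on each side, the largest degree is at most $\nu$ times the average degree. A \emph{completion} of $A$ is a matrix $B$ that equals one on every edge. Any completion gives $\vartheta\le\|B\|_{\op}/\sqrt M$.

\begin{proposition}\label{prop:eval}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every graph has a completion with $\|B\|_{\op}\le\sqrt{\lambda_Id_o+\lambda_od_I}$.
\item Every graph has a completion with $\|B\|_{\op}\le(2+\log d_o)\sqrt{d_o+\lambda_od_I}$.
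\item Suppose the edges are drawn independently with arbitrary probabilities $P_{nm}\le1/2$, and all expected degrees are at most $d$. With probability at least $1-(N+M)^{-1}$, there is a completion with $\|B\|_{\op}\le C\sqrt{d+\log(N+M)}$, for a universal constant $C$.
\item Every $\nu$-nearly regular graph satisfies
\[
\vartheta_0\ge\frac1\nu\sqrt{\frac{d_I}M},\qquad
\vartheta\ge\frac1{\nu\sqrt2}\min\Big\{1,\sqrt{\frac{d_o+d_I}M}\Big\}.
\]
\end{enumerate}
\end{proposition}

Part (a) shows what the non-edges contribute. On a graph that is regular on both sides, any $B$ that is at least one on edges and zero elsewhere has $\|B\|_\star\ge\sqrt{d_od_I/M}$, as is seen by taking all $u_m$ equal. With bounded overlaps, weights on non-edges replace the product of the degrees by their sum. Special Case~\ref{case:cluster} shows that this can fail when overlaps are large. Part (c) shows that it need not fail. It covers dense block and latent space models of any rank, and the analyst does not need to know $P$.

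For graphs that are not too dense, the slope condition can be removed without shifting the design.

\begin{theorem}[Power without a slope bound]\label{thm:noslope}
Consider a Bernoulli design and a completion $B$. There is a constant $C$, depending only on $\alpha$, $\gamma$ and $\eps$, such that the $B$-test has power at least $1-\gamma$ against every table with
\[
\max(\Delta,\Psi)\ge C\,\frac{\|B\|_{\op}}{\sqrt M}\sqrt{1+\frac{d_od_I}M}.
\]
\end{theorem}

\begin{corollary}\label{cor:sparse}
Under a Bernoulli design on a $\nu$-nearly regular graph,
\[
\Delta^*_\infty\asymp\min\Big\{1,\sqrt{\frac{d_o+d_I}M}\Big\},
\]
with constants depending only on $\alpha,\gamma,\eps,\nu,\lambda_o$ and $\lambda_I$. If $d_o\le d_I$, the same lower bound holds for every design with marginal probabilities in $[\eps,1-\eps]$.
\end{corollary}

For example, take a $d$-regular network on $M$ units in which any two units have a bounded number of common neighbors. The smallest detectable monotone effect is of order $\sqrt{d/M}$. No clustering or other dependence in the assignment lowers this order.

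\section{Outcome-level and intervention-level statistics}

Let $S_m=\sum_nA_{nm}W_n$, with average $\bar S$. The outcome-level statistics of \citet{psim} are the least squares slopes, with an intercept, of $Y_m$ on $S_m$ and on $S_m/|\caln_m|$. Their intervention-level statistic summarizes the outcomes connected to each intervention unit, which we take to be by their average. It then compares the mean summary of treated and control units.

On a graph that is regular on both sides, the three statistics have the same numerator,
\[
Q=\frac1M\sum_mY_m(S_m-\bar S).
\]
With $V=M^{-1}\sum_m(S_m-\bar S)^2$, and with $N_1$ treated and $N_0$ control units, they equal
\begin{equation}\label{eq:three}
\frac QV,\qquad \frac{d_oQ}V,\qquad \frac{MN}{d_IN_0N_1}\,Q .
\end{equation}
The statistic \eqref{eq:stat} can likewise be read at either level, by summing first over $n$ or first over $m$. What separates it from \eqref{eq:three} is the choice of weights.

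\begin{proposition}\label{prop:three}
Let the graph consist of two disjoint copies of a projective plane of order $d-1$, with points as intervention units and lines as outcome units. Use the Bernoulli design with $p_n=1/2$, and let $d\to\infty$. For every positive sequence $\tau\to0$ there are additive tables with $\Delta=\tau/2$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the one-sided and two-sided randomization tests based on each statistic in \eqref{eq:three} have power tending to $\alpha$;
\item the $B$-test of a pair of minimum cost has power tending to one if $\tau M^{1/4}\to\infty$.
\end{enumerate}
\end{proposition}

The failure is caused by a baseline difference between two communities. In this example a community fixed effect would remove that difference. The semidefinite program supplies an adequate correction on any graph, without requiring such structure to be identified.

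\section{Discussion and directions for future research}

For bounded monotone outcomes of bounded slope, one computable number determines the smallest effect that a bipartite Bernoulli experiment can detect. It depends only on the graph, so it can be calculated before the experiment is run. It can also be used to compare candidate graphs, such as the first-degree and second-degree graphs of \citet{psim}. Adding edges enlarges the feasible set in \eqref{eq:primal}, and the increase in $\vartheta$ measures what the weaker assumption costs.

The results are worst-case statements, and our constants are not sharp. Another statistic may have more power against a particular table. Three questions remain open here. First, for a Bernoulli design with fixed probabilities on an arbitrary graph, we do not know whether $\Delta^*_\infty$ is of order $\vartheta$. Second, for complete randomization we have proved only the lower bound. Third, when $\vartheta_0$ is much smaller than $\vartheta$, as for large complete clusters, dependent designs can help. We have not determined the boundary of the best design on every graph.

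\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

\section{Proofs of theoretical results}

Throughout, $\|Z\|_2=(\E Z^2)^{1/2}$ for a random variable $Z$. Under a shifted design the expectation includes $\bm p$.

\subsection{Duality}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
If $\beta$ is feasible in \eqref{eq:primal} and $(B,\bm z)$ is admissible, then
\[
\frac1M\sum_{n,m}\beta_{nm}\le\frac1M\sum_{n,m}(B_{nm}+z_m)\beta_{nm}\le\|B\|_\star+\frac1M\sum_mz_m .
\]
So every cost is at least $\vartheta$.

The set $\mathcal K$ is a linear image of a compact convex set of Gram matrices. It contains every $\beta$ with Frobenius norm at most one: take $u_m=e_m$ and let $v_n$ be the $n$th row of $\beta$. Thus $\beta=0$ is feasible and interior to $\mathcal K$. A concave program with finite value, affine constraints, and a feasible point interior to its domain has Lagrange multipliers \citep[Theorem 28.2]{rockafellar}. Hence there are $z_m\ge0$ and a matrix $\Lambda$, nonnegative on edges, such that
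\[
\vartheta=\frac1M\sum_mz_m+\max_{\beta\in\mathcal K}\frac1M\sum_{n,m}(1-z_m+\Lambda_{nm})\beta_{nm}.
\]
Put $B_{nm}=1-z_m+\Lambda_{nm}$. If $z_m>1$, replace it by $1$ and replace column $m$ of $B$ by zero. This does not increase $\|B\|_\star$, because $u_m=0$ is allowed in \eqref{eq:norm}. The resulting pair is admissible and has cost at most $\vartheta$.

Given $q$, take
\begin{equation}\label{eq:orth}
v_n=\sqrt{q_n}\,e_n,\qquad u_m=q(\caln_m)^{-1/2}\sum_{n\in\caln_m}\sqrt{q_n}\,e_n,
\end{equation}
with $u_m=0$ if $q(\caln_m)=0$. The corresponding $\beta$ is feasible and has column sums $\sqrt{q(\caln_m)}$. Hence $\vartheta\ge\vartheta_0$.
\end{proof}

\subsection{Power of the test}

In this subsection the design is Bernoulli or shifted Bernoulli. Put
\[
X_n=\frac{W_n-p_n}{p_n(1-p_n)},\qquad f_n(\bm w)=\frac1M\sum_mB_{nm}Y_m(\bm w).
\]
The observed statistic is $T=\sum_nX_nf_n(\bm W)$.

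\begin{lemma}\label{lem:noise}
We have $T=M^{-1}\sum_{n,m}B_{nm}D_nY_m(\bm W)+R$, where
\[
\eps^2\,\E R^2\le\min\Big\{\|B\|_\star^2\big(1+\max_m\E s_m\big),\ \ \frac{\|B\|_{\op}^2}M\Big(1+\frac1M\sum_m\E s_m\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
For a function $f$, let $K_nf=p_nf|_{w_n=0}+(1-p_n)f|_{w_n=1}$. Put $a_n=K_nf_n$, which does not depend on $w_n$. Checking the two values of $W_n$ shows that
\[
X_nf_n=D_nf_n+X_na_n.
\]
This gives the decomposition, with $R=\sum_nX_na_n$.

For any $f$ we have $\E[X_nf\mid\bm p]=\E[D_nf\mid\bm p]$. For $k\ne n$, applying this twice gives
\[
\E[X_nX_ka_na_k]=\E[D_kD_n(a_na_k)]=\E[(D_ka_n)(D_na_k)].
\]
Therefore
\[
\E R^2\le\sum_n\E\frac{a_n^2}{p_n(1-p_n)}+\sum_{n\ne k}\E(D_ka_n)^2 .
\]
By Jensen's inequality, $\E(K_nf)^2\le\frac{1-\eps}\eps\E f^2$. Also $D_ka_n=K_nD_kf_n$ and $p_n(1-p_n)\ge\eps(1-\eps)$. It follows that
\[
\eps^2\,\E R^2\le\sum_n\|f_n\|_H^2,\qquad\text{where }\ \|f\|_H^2=\E f^2+\sum_k\E(D_kf)^2 .
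\]
This is a Euclidean norm on functions of $\bm w$. Since $0\le D_kY_m\le1$, we have $\|Y_m\|_H^2\le1+\E s_m$. The first bound follows from \eqref{eq:norm}, applied to the vectors $Y_m$ after a common rescaling. The second follows from $\sum_n\|f_n\|_H^2\le M^{-2}\|B\|_{\op}^2\sum_m\|Y_m\|_H^2$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $h_m$ be a function of the coordinates in $\caln_m$, and let $\bar h=M^{-1}\sum_mh_m(\bm W)$. Then
\[
\big\|\bar h-\E[\bar h\mid\bm p]\big\|_2^2\le\min\Big\{\vartheta_0^2\max_m\E h_m^2,\ \ \frac{d_I}M\cdot\frac1M\sum_m\E h_m^2\Big\}.
\]
\end{lemma}

\begin{proof}
Reveal $\bm p$, and then $W_1,\dots,W_N$ in order. Let $a_{nm}$ be the $L^2$ norm of the martingale increment of $h_m$ at step $n$. Then $\sum_na_{nm}^2\le\E h_m^2$. By conditional independence, $a_{nm}=0$ for $n\notin\caln_m$.

By orthogonality of increments and the triangle inequality, the left side of the claim is at most $\|\bm c\|^2$, where $c_n=M^{-1}\sum_ma_{nm}$. If $\bm c\ne0$, put $q_n=c_n^2/\|\bm c\|^2$. Cauchy--Schwarz gives
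\[
\|\bm c\|=\frac1M\sum_m\sum_{n\in\caln_m}\sqrt{q_n}\,a_{nm}\le\frac1M\sum_m\sqrt{q(\caln_m)}\,\|h_m\|_2 .
\]
This proves the first bound. For the second, apply Cauchy--Schwarz again and use $\sum_mq(\caln_m)\le d_I$.
\end{proof}

The marginal effect $s_m$ may be very large on rare assignments, so we do not apply Lemma~\ref{lem:local} to it yet. The next lemma gives a smaller function that has a controlled second moment and still measures the effect. Let $\Delta_m$ and $\Psi_m$ be the $m$th terms in the averages defining $\Delta$ and $\Psi$.

\begin{lemma}\label{lem:iso}
For each $m$ there is a function $g_m$ of the coordinates in $\caln_m$ such that
\[
0\le g_m\le s_m,\qquad g_m^2\le s_m,\qquad \E[g_m\mid\bm p]\ge\max(\Delta_m,\Psi_m).
\]
\end{lemma}

\begin{proof}
Fix $\bm p$, and let $J(a)=2a(1-a)$. We first show that every $f:\{0,1\}^N\to[0,1]$ satisfies
\begin{equation}\label{eq:bobkov}
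J(\E f)\le\E\Big(J(f)^2+\sum_n(D_nf)^2\Big)^{1/2}.
\end{equation}
For $N=1$, write $D=f(1)-f(0)$. Then $0\le J(\E f)-\E J(f)=2\,\mathrm{Var}(f)\le D^2/2$, and $J(\E f)+\E J(f)\le1$. Multiplying gives $J(\E f)^2\le(\E J(f))^2+D^2$. Convexity of the Euclidean norm then gives \eqref{eq:bobkov}.

For $N>1$, let $a_j=\E[f\mid W_N=j]$. By the same convexity and the induction hypothesis,
\[
\E\Big[\Big(J(f)^2+\sum_n(D_nf)^2\Big)^{1/2}\ \Big|\ W_N=j\Big]\ge\big(J(a_j)^2+(a_1-a_0)^2\big)^{1/2}.
\]
Averaging over $j$ and using the case $N=1$ proves \eqref{eq:bobkov}.

For $t\in[0,1]$, let $F_t=I(Y_m>t)$ and $k_t=\sum_nD_nF_t$. By monotonicity, $D_nF_t\in\{0,1\}$. So $k_t$ is a nonnegative integer, and $\int_0^1k_t\,dt=s_m$. Since $J(F_t)=0$, inequality \eqref{eq:bobkov} gives
\[
\E\sqrt{k_t}\ge J(\E F_t)=\E|F_t(\bm W)-F_t(\bm W')| .
\]
The right side integrates over $t$ to $\Delta_m$. Define
\[
g_m=\max\Big\{\int_0^1\sqrt{k_t}\,dt,\ \min(1,s_m)\Big\},
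\]
which does not depend on $\bm p$. The bound on the mean follows. We have $g_m\le s_m$ because $\sqrt k\le k$ for nonnegative integers, and $g_m^2\le s_m$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By \eqref{eq:norm}, $\sum_nf_n(\bm W)^2\le b^2$. Given the data, the rerandomized statistic is a sum of independent centered terms. The $n$th term lies in an interval of length $|f_n|/\{p_n(1-p_n)\}\le2|f_n|/\eps$. By Hoeffding's inequality, the $p$-value is at most $\exp\{-\eps^2T^2/(2b^2)\}$ when $T>0$. So the test rejects whenever
\begin{equation}\label{eq:crit}
T\ge\eps^{-1}b\sqrt{2\log(1/\alpha)} .
\end{equation}

Let $G=M^{-1}\sum_m(1-z_m)g_m(\bm W)$. The differences $D_nY_m$ are nonnegative and vanish on non-edges. Admissibility and Lemmas~\ref{lem:noise} and~\ref{lem:iso} therefore give $T\ge G+R$. Since $\Delta_m,\Psi_m\le1$,
\[
\E[G\mid\bm p]\ge\max(\Delta,\Psi)-\frac1M\sum_mz_m\ge\max(\Delta,\Psi)-b .
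\]
We have $\E g_m^2\le L$ and $\vartheta_0\le\vartheta\le b$. By Lemmas~\ref{lem:noise} and~\ref{lem:local},
\[
\big\|G-\E[G\mid\bm p]+R\big\|_2\le b\sqrt L+\eps^{-1}b\sqrt{1+L}\le2\eps^{-1}b\sqrt{1+L}.
\]
Chebyshev's inequality shows that, with probability at least $1-\gamma$,
\[
T\ge\max(\Delta,\Psi)-3\eps^{-1}b\sqrt{(1+L)/\gamma}.
\]
Comparing this with \eqref{eq:crit} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noslope}]
Put
\[
b=\|B\|_{\op}/\sqrt M,\qquad\omega=1+d_od_I/M,\qquad\bar s=\frac1M\sum_m\E s_m .
\]
Some row of $B$ has $d_I$ entries equal to one, so $b^2\ge d_I/M$. We may assume $b\le1$, since otherwise the claim is vacuous for $C\ge1$. The test again rejects under \eqref{eq:crit}. Let
\[
\kappa=\frac{36}{\eps^2\gamma}+\frac2\eps\sqrt{2\log(1/\alpha)} .
\]

Suppose $\bar s\le\kappa\omega$. Repeat the preceding proof with $\bm z=\bm 0$, using the second bounds in Lemmas~\ref{lem:noise} and~\ref{lem:local}. This gives the conclusion of Theorem~\ref{thm:power} with $L=\kappa\omega$, as required.

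Suppose instead $\bar s>\kappa\omega$. We have $T=M^{-1}\sum_ms_m(\bm W)+R$ and $s_m^2\le d_os_m$. The same two bounds give
\[
\|T-\bar s\|_2\le\sqrt{\omega\bar s}+\eps^{-1}\sqrt{2\bar s}\le\frac{3\bar s}{\eps\sqrt\kappa}.
\]
Hence $T\ge\bar s/2\ge\kappa/2$ with probability at least $1-36/(\eps^2\kappa)\ge1-\gamma$. On that event \eqref{eq:crit} holds.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove (a) first. In this proof $p_n=\E W_n$. Let $\beta_{nm}=\langle v_n,u_m\rangle$ attain \eqref{eq:primal}, and put $r_m=\sum_n\beta_{nm}$. Then $0\le r_m\le1$ and $\sum_mr_m=M\vartheta$. Set
\[
\sigma^2=\zeta/12,\qquad \eta=\sigma\zeta/3\le1/2 .
\]

\emph{Step 1: small populations.} Suppose $\eta M\vartheta<240/\zeta$. Pick $n\in\caln_1$. Let $Y_1(\bm w)=(U'+\zeta w_n)/2$, with $U'$ uniform on $[0,1]$, and let all other outcomes be zero. The law of the data is within $\zeta$, in total variation, of its law under the null tables with $Y_1=U'/2$. So for some value of $U'$ the power is at most $\alpha+\zeta$. Both effect sizes are at least $\eps\zeta/(2M)\ge\eps\zeta^2\eta\vartheta/480$. This settles the case, and from now on we assume $\eta M\vartheta\ge240/\zeta$.

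\emph{Step 2: centering the vectors.} Let $\bar v=N^{-1}\sum_nv_n$, and add one coordinate by setting
\[
u'_m=(u_m,\ r_m),\qquad v_n'=(v_n-\bar v,\ 1/N).
\]
Since $\langle\bar v,u_m\rangle=r_m/N$, we still have $\langle v_n',u_m'\rangle=\beta_{nm}$. Also $\|u_m'\|^2\le2$. Put $\mu(\bm w)=\sum_n(w_n-p_n)v_n'$. The covariance condition gives
\begin{equation}\label{eq:mu}
\E\|\mu(\bm W)\|^2\le\sum_n\|v_n'\|^2+\Big\|\sum_nv_n'\Big\|^2\le3 .
\end{equation}

\emph{Step 3: a random table.} Draw a standard Gaussian vector $Z$, independently of the design. Define
\[
a_m=\sigma\langle u_m',Z\rangle,\qquad
t_m(\bm w)=a_m+\eta\sum_n\beta_{nm}(w_n-p_n)=\sigma\Big\langle u_m',\,Z+\frac\eta\sigma\mu(\bm w)\Big\rangle .
\]
Note that $|t_m(\bm w)-a_m|\le\eta\le1/2$. Given $Z$, choose functions $\xi_m:\{0,1\}^N\to\{0,1\}$ independently over $m$. If $|a_m|>4$, let $\xi_m\equiv0$. Otherwise let
\[
\xi_m(\bm w)\equiv
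\begin{cases}
w_n&\text{with probability }\eta\beta_{nm}/10,\text{ for each }n\in\caln_m,\\
1&\text{with probability }1/2+t_m(\bm 0)/10,\\
0&\text{with probability }1/2-t_m(\bm 1)/10 .
\end{cases}
\]
These probabilities are nonnegative. They sum to one because $t_m(\bm 1)-t_m(\bm 0)=\eta r_m$. Finally, put
\[
Y_m(\bm w)=\psi\big(t_m(\bm w)+\xi_m(\bm w)\big),\qquad\psi(x)=\min\{1,\max\{0,(x+2)/5\}\}.
\]
Since $\beta$ is nonnegative and supported on edges, every realization is a table. It satisfies $s_m\le(1+\eta)/5\le1$. The same construction with $\eta$ replaced by zero produces null tables.

\emph{Step 4: the data are nearly null.} Fix $\bm w$ and $Z$. If $|a_m|\le4$, then $\xi_m(\bm w)$ is Bernoulli with mean $1/2+t_m(\bm w)/10$. If $|t_m(\bm w)|\ge3$, then $Y_m(\bm w)=\psi(t_m(\bm w))$ whatever the value of $\xi_m$. This second case includes all units with $|a_m|>4$.

So the $Y_m(\bm w)$ are independent given $Z$, and the law of each is a fixed function of $t_m(\bm w)$. That function is the same under the null construction. The outcome vector is therefore obtained by applying one fixed Markov kernel to $Z+(\eta/\sigma)\mu(\bm w)$ under the alternative, and to $Z$ under the null.

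The total variation distance between $N(x,I)$ and $N(0,I)$ is at most $\|x\|/2$. Condition on $\bm W$ and on all auxiliary randomization, and use \eqref{eq:mu}. The two laws of the data differ in total variation by at most $\sqrt3\,\eta/(2\sigma)\le\zeta/3$. Hence the power of the test, averaged over our random table, is at most $\alpha+\zeta/3$.

\emph{Step 5: the effect is large.} Call $m$ \emph{responsive} if $|a_m|\le1$ and $\xi_m(\bm w)\equiv w_n$ for some $n$. Since $\PP(|a_m|>1)\le2\sigma^2$, Markov's inequality gives
\[
\sum_mr_mI(|a_m|\le1)\ge M\vartheta/2
\]
with probability at least $1-4\sigma^2=1-\zeta/3$. Given such a $Z$, the number of responsive units is a sum of independent indicators with mean at least $\eta M\vartheta/20\ge12/\zeta$. By Chebyshev's inequality, it falls below half its mean with probability at most $\zeta/3$.

Thus, with probability at least $1-2\zeta/3$, there are at least $\eta M\vartheta/40$ responsive units. Conditioning on this event changes the average power by at most $2\zeta/3$. So some table has this many responsive units and power at most $\alpha+\zeta$.

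For a responsive unit with coordinate $n$, the argument of $\psi$ stays in $[-3/2,5/2]$, where $\psi$ is linear. Hence $D_nY_m\ge1/5$. Moreover, $|Y_m(\bm w)-Y_m(\bm w')|\ge(1-\eta)/5\ge1/10$ whenever $w_n\ne w_n'$. Two independent draws from $\pi$ differ in coordinate $n$ with probability at least $2\eps(1-\eps)\ge\eps$. Both effect sizes are therefore at least $\eps\eta\vartheta/400$. This proves (a).

For (b), use the vectors \eqref{eq:orth} for a $q$ attaining $\vartheta_0$, and take $u_m'=u_m$ and $v_n'=v_n$. The $v_n$ are orthogonal, so $\|\mu(\bm w)\|\le1$ for every $\bm w$. Then \eqref{eq:mu} holds for every design, and the other steps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
The lower bounds follow from Theorem~\ref{thm:lower}(a) with $\zeta=(1-\alpha-\gamma)/2$. Its table has slope at most one, and has $\Delta\ge c\vartheta$ for every possible $\bm p$. The upper bounds follow from Proposition~\ref{prop:dual} and Theorem~\ref{thm:power}. For (b), use \eqref{eq:shift} and $1+1/(2h)\le1/h$.
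\end{proof}

\subsection{Degrees, overlaps and the earlier statistics}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Let $H$ be a matrix supported on edges. Suppose its columns $H_{\cdot m}$ have squared norms at most $x$, and its rows $H_{n\cdot}$ have squared norms at most $y$. Two distinct columns have at most $\lambda_o$ nonzero positions in common. By Cauchy--Schwarz,
\[
[(H^\top H)^2]_{mm}\le\|H_{\cdot m}\|^4+\lambda_o\sum_{m'\ne m}\sum_nH_{nm}^2H_{nm'}^2\le(x+\lambda_oy)\|H_{\cdot m}\|^2 .
\]
In the same way, $[(HH^\top)^2]_{nn}\le(y+\lambda_Ix)\|H_{n\cdot}\|^2$.

For $t>0$, let $[H]_t$ be obtained by replacing each singular value $s$ of $H$ by $\min(s,t)$. Let $F=H-[H]_t$. Since $(s-t)_+\le\min\{s,\ s^2/(4t)\}$, we have
\[
F^\top F\preceq\frac{(H^\top H)^2}{16t^2},\qquad FF^\top\preceq\frac{(HH^\top)^2}{16t^2},\qquad FF^\top\preceq HH^\top .
\]
Reading off the diagonals gives
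\begin{equation}\label{eq:trunc}
\|F_{\cdot m}\|^2\le\frac{x+\lambda_oy}{16t^2}\,x,\qquad
\|F_{n\cdot}\|^2\le\min\Big\{1,\frac{y+\lambda_Ix}{16t^2}\Big\}\,y .
\end{equation}
Starting from $H_0=A$, define $H_{j+1}=A\circ(H_j-[H_j]_{t_j})$, where $\circ$ is the entrywise product. Then $H_{j+1}$ is supported on edges and obeys the bounds \eqref{eq:trunc}. Also $A\circ[H_j]_{t_j}=H_j-H_{j+1}$.

(a) Let $\ell=\lambda_Id_o+\lambda_od_I$ and $t_j=2^{-j-1}\sqrt\ell$. By induction and \eqref{eq:trunc}, we may take $x=4^{-j}d_o$ and $y=4^{-j}d_I$ for $H_j$. So $B=\sum_{j\ge0}[H_j]_{t_j}$ satisfies $A\circ B=A$, and $\|B\|_{\op}\le\sum_jt_j=\sqrt\ell$.

(b) Take $t_j=\frac12\sqrt{d_o+\lambda_od_I}$ for all $j$. Now we may take $x=4^{-j}d_o$ and $y=d_I$ for $H_j$. Let $k=\lceil\log_4d_o\rceil$. The columns of $H_k$ have norm at most one, and each row has at most $d_I$ nonzero entries. Cauchy--Schwarz gives $\|H_k\|_{\op}\le\sqrt{d_I}$. Hence $H_k+\sum_{j<k}[H_j]_{t_j}$ is a completion of norm at most $(1+k/2)\sqrt{d_o+\lambda_od_I}$. Finally, $1+k/2\le2+\log d_o$.

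(c) The matrix $B_{nm}=(A_{nm}-P_{nm})/(1-P_{nm})$ is a completion. Its entries are independent, centered and bounded by one, with variances at most $2P_{nm}$. We use the following result of \citet[Corollary 3.12 and Remark 3.13]{bvh}. Suppose a symmetric $k\times k$ matrix has independent centered entries on and above the diagonal, bounded by one, and the variances in each row sum to at most $v$. Then its norm exceeds $C\sqrt v+t$ with probability at most $k\exp(-t^2/C)$, for a universal $C$. Apply this to the symmetric matrix with off-diagonal blocks $B$ and $B^\top$, with $k=N+M$, $v=2d$ and $t^2=2C\log k$.

(d) Let $e=\sum_{n,m}A_{nm}$, so that $d_o\le\nu e/M$ and $d_I\le\nu e/N$. The uniform $q$ gives
\[
\vartheta_0\ge\frac1M\sum_m\sqrt{\frac{|\caln_m|}N}\ge\frac e{M\sqrt{d_oN}}\ge\frac1\nu\sqrt{\frac{d_I}M}.
\]
The matrix $\beta=\min\{e^{-1/2},d_o^{-1}\}A$ has Frobenius norm at most one and is feasible in \eqref{eq:primal}. It gives $\vartheta\ge\nu^{-1}\min\{1,\sqrt{d_o/M}\}$. The larger of these two bounds is at least the stated one.
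\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
The lower bounds follow from Proposition~\ref{prop:eval}(d) and the two parts of Theorem~\ref{thm:lower}. If $d_o\ge M$, the upper bound is the trivial bound $\Delta^*_\infty\le1$. Suppose $d_o<M$, and let $e$ be the number of edges. Then
\[
\frac{e^2}N\le\sum_n\Big(\sum_mA_{nm}\Big)^2=\sum_{m,m'}|\caln_m\cap\caln_{m'}|\le Md_o+\lambda_oM^2 .
\]
Hence $d_od_I\le\nu^2e^2/(MN)\le\nu^2(1+\lambda_o)M$. Apply Theorem~\ref{thm:noslope} to the completion in Proposition~\ref{prop:eval}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Here $N=M=2(d^2-d+1)$, $d_o=d_I=d$ and $\lambda_o=\lambda_I=1$. A regular bipartite graph has a perfect matching $m\mapsto n(m)$. Once $\tau\le1/2$, let
\[
Y_m(\bm w)=\tfrac12I(m\text{ is in the first plane})+\tau w_{n(m)} .
\]
This table has $\Delta=\tau/2$ and slope $\tau$. Proposition~\ref{prop:eval}(a) gives $\vartheta\le\sqrt{2d/M}=O(M^{-1/4})$, so (b) follows from Theorem~\ref{thm:power}.

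For (a), let $\bm W^*$ denote either $\bm W$ or an independent copy of it. We evaluate each statistic at the assignment $\bm W^*$ and the observed outcomes. Let $\bar W^*_1$ and $\bar W^*_2$ be the treated fractions in the two planes. The matrix $\tilde A=A-(d/N)\bm 1\bm 1^\top$ has zero row and column sums, so
\[
Q=\frac d8(\bar W_1^*-\bar W_2^*)+\frac\tau M\sum_{n,m}\tilde A_{nm}\big(W_{n(m)}-\tfrac12\big)\big(W_n^*-\tfrac12\big).
\]
We have $|\tilde A_{nm}|\le1$ and $\sum_{n,m}\tilde A_{nm}^2\le Md$. In both cases the second term therefore has mean at most $\tau/4$ in absolute value, and variance at most $\tau^2d/(8M)$. It tends to zero in probability. By the central limit theorem, $d(\bar W_1^*-\bar W^*_2)$ converges in law to $N(0,1/2)$.

Within one plane the incidence matrix satisfies $AA^\top=(d-1)I+\bm 1\bm 1^\top$. Therefore
\[
V=\frac{d-1}2\sum_{j=1,2}\bar W_j^*(1-\bar W_j^*)+\frac{d^2}4(\bar W_1^*-\bar W_2^*)^2,
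\]
and $V/d\to1/4$ in probability. Also $N_0N_1/N^2\to1/4$ in probability. The event that a denominator vanishes has probability tending to zero, and the statistics may be defined arbitrarily on it.

After a deterministic rescaling, each statistic in \eqref{eq:three} thus equals $d(\bar W_1^*-\bar W_2^*)+o_P(1)$. Taking $\bm W^*$ independent of $\bm W$ shows that the randomization distribution converges in probability to $N(0,1/2)$. Taking $\bm W^*=\bm W$ shows that the observed statistic has the same limit. The $p$-values are asymptotically uniform, which proves (a).
\end{proof}

\end{document}
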